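\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dop}{d_2^{\mathrm{op}}}
\newcommand{\ts}{\tilde\sigma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Optimal Dimension-Free Rate in the Functional Central Limit Theorem for Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal rate, uniform in the input dimension $d$, at which a Gaussian network with one hidden layer of width $n$ approaches its Gaussian limit in the $d_2$ metric of Bourguin and Campese. For the ReLU this rate is $n^{-1/2}(\log n)^{-2}$, up to constants, and it is attained in dimension of order $\log n$. The bound of Cammarota, Marinucci, Salvi and Vigogna is $(\log n)^{-3/4}$, and the method of Favaro, Hanin, Marinucci, Nourdin and Peccati gives $n^{-1/2}$. Our upper and lower bounds match for a general class of activations with polynomially decaying Hermite coefficients, and they give the exact order jointly in $n$ and $d$ when $d$ exceeds a multiple of $\log n$. We also prove the bound $O((nd)^{-1/2})$ for every activation with a finite fourth Gaussian moment.

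\begin{itemize}
\item Keywords and Phrases: Quantitative Functional Central Limit Theorems, Neural Networks, Spherical Harmonics, High Dimension, Lower Bounds

\item AMS Classification: 60F17, 68T07, 60G60
\end{itemize}
\end{abstract}

\section{Introduction and background}

Let $\sigma:\R\to\R$ be an activation function and let $d\ge2$. A shallow network of width $n$ at Gaussian initialization is the random field
\[
F(x)=\frac1{\sqrt n}\sum_{j=1}^nV_j\,\sigma(W_jx),\qquad x\in\Sd,
\]
where the $V_j\in\R$ and the entries of the $W_j\in\R^{1\times d}$ are independent standard Gaussian variables. Its covariance function does not depend on $n$, and we write $Z$ for the centred Gaussian field with the same covariance. Both fields are regarded as random elements of $K=L^2(\Sd)$, the sphere carrying its uniform probability measure. We ask how fast the law of $F$ approaches that of $Z$ when no relation between $d$ and $n$ is assumed.

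The Gaussian limit was discovered by Neal \cite{Neal}. For finitely many inputs its speed is well understood, for deep networks as well: the rate $n^{-1/2}$ of \cite{BT} was improved to $n^{-1}$, under nondegeneracy conditions, in \cite{FHMNP,Trevisan,CP}. Functional bounds in Wasserstein metrics begin with \cite{Eldan,Klukowski} and were developed further in \cite{BGRS,FHMNP,WAG}. Their constants, and in some cases their exponents, depend on $d$.

A functional bound that is uniform in $d$ was given by Cammarota, Marinucci, Salvi and Vigogna \cite{CMSV}, in the $d_2$ metric of \cite{BC}. Their main theorem applies to all square integrable activations and gives the rate $(\log n)^{-3/4}$ for the ReLU. For very smooth activations they obtain $n^{-1/2}$. Favaro, Hanin, Marinucci, Nourdin and Peccati \cite{FHMNP} then proved a $d_2$ bound of order $n^{-1/2}$ that covers the ReLU. In the present setting their argument is uniform in $d$ and needs only a fourth moment of $\sigma$. To our knowledge, $n^{-1/2}$ has remained the best dimension-free rate, and the optimal one has not been identified.

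\subsection{Purpose and plan of the paper}

We show that $n^{-1/2}$ can be improved, and we find by how much. For the ReLU,
\[
\frac{c}{\sqrt n\,(\log n)^2}\le\sup_{d\ge2}d_2(F,Z)\le\frac{C}{\sqrt n\,(\log n)^2},\qquad n\ge2 .
\]
The general statements are in Section \ref{sec:main}, and Section \ref{sec:comparison} relates them to earlier work. Section \ref{sec:proofs} contains the proofs. Appendix \ref{sec:appendix} records the standard facts that we use and the Hermite coefficients of our examples.

\paragraph{Notation.}
The letters $c,C$ denote positive absolute constants, and $c_\sigma,C_\sigma$ positive constants depending only on $\sigma$; they may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp_\sigma B$ for $c_\sigma B\le A\le C_\sigma B$. The norm of $K$ is $\|\cdot\|$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_\op$, $\|\cdot\|_\HS$ and $\|\cdot\|_{\tr}$. The variable $G$ is standard Gaussian with density $\gamma$, and $\|f\|_p=(\E|f(G)|^p)^{1/p}$.

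\section{Main results}\label{sec:main}

Assume that $\|\sigma\|_2<\infty$. With $H_q$ the monic Hermite polynomials, set
\[
J_q(\sigma)=\frac{\E[\sigma(G)H_q(G)]}{\sqrt{q!}},\qquad
T_\sigma(Q)=\sum_{q>Q}J_q^2(\sigma),\qquad
B_\sigma(Q)=\sum_{q=Q}^{2Q}J_q^2(\sigma).
\]
We say that $\sigma$ has \emph{polynomial growth} if $|\sigma(t)|\le C_\sigma(1+|t|)^\kappa$ for some $\kappa\ge0$. In that case we also use the dilated activation $\ts(t)=\sigma(\sqrt2\,t)$.

The metric of \cite{BC}, adopted in \cite{CMSV}, is
\[
d_2(F,Z)=\sup_h|\E h(F)-\E h(Z)|,
\]
where $h$ ranges over the $C^2$ functions on $K$ with $|h|\le1$, $\|Dh\|\le1$ and $\|D^2h\|_\HS\le1$ everywhere. The condition $|h|\le1$ is often omitted. Our upper bounds do not use it, so all our results hold under either convention.

The choice of norm on the Hessian does matter. It is shown in \cite{BBCP} that $d_2$ alone does not metrize weak convergence on $K$. Adding to it the absolute difference of the second moments, which vanishes for the pair $(F,Z)$, gives a metric for $2$-Wasserstein convergence \cite[Proposition 2.2]{VZ}. One may instead require only $\|D^2h\|_\op\le1$. This defines the larger metric of Gin\'e and Le\'on \cite{GL}, which does metrize weak convergence. We denote it by $\dop$ and treat it alongside $d_2$.

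Our first result has the same hypothesis as the main theorem of \cite{CMSV}.

\begin{theorem}\label{thm:general}
For all $n\ge1$, $d\ge2$ and every decomposition $\sigma=\sigma_1+\sigma_2$,
\begin{equation}\label{eq:general}
d_2(F,Z)\le\frac C{\sqrt d}\Big(\frac{\|\sigma_1\|_4^2}{\sqrt n}+\|\sigma_2\|_2^2\Big).
\end{equation}
In particular $d_2(F,Z)\le C\|\sigma\|_4^2/\sqrt{nd}$ and, for every integer $Q\ge0$,
\begin{equation}\label{eq:hermite}
d_2(F,Z)\le\frac C{\sqrt d}\Big(\frac1{\sqrt n}\sum_{q=0}^Q3^qJ_q^2(\sigma)+\sum_{q>Q}J_q^2(\sigma)\Big).
\end{equation}
\end{theorem}

Our principal result gives the exact order when the Hermite coefficients decay like $q^{-\alpha}$.

\begin{theorem}\label{thm:exact}
Let $\sigma$ have polynomial growth. Suppose that, for some $\alpha>\frac12$ and all large $Q$,
\begin{equation}\label{eq:hyp}
T_{\ts}(Q)\le C_\sigma Q^{1-2\alpha},\qquad B_\sigma(Q)\ge c_\sigma Q^{1-2\alpha}.
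\end{equation}
Then, for all $n\ge2$,
\begin{equation}\label{eq:sup}
\sup_{d\ge2}d_2(F,Z)\asymp_\sigma\frac1{\sqrt n\,(\log n)^{2\alpha-1/2}} .
\end{equation}
Moreover, there is $D_\sigma\ge e$ such that, for all $n\ge2$ and $d\ge D_\sigma\log n$,
\begin{equation}\label{eq:joint}
\sqrt{nd}\;d_2(F,Z)\asymp_\sigma\dop(F,Z)\asymp_\sigma\Big(1+\frac{\log n}{\log(d/\log n)}\Big)^{1-2\alpha}.
\end{equation}
The upper bounds require only the first condition in \eqref{eq:hyp}.
\end{theorem}

By \eqref{eq:joint}, the order in \eqref{eq:sup} is attained at $d=\lceil D_\sigma\log n\rceil$. It also follows that $\sup_d\dop(F,Z)$ stays bounded away from zero as $n\to\infty$. Hence dimension-free rates, those of \cite{CMSV} included, must be read with the Hilbert--Schmidt norm.

\begin{example}[ReLU and its powers]
Let $\sigma(t)=t^k\mathbf 1_{\{t>0\}}$ for an integer $k\ge0$. Then \eqref{eq:hyp} holds with $2\alpha=k+\frac32$ (see Appendix \ref{app:coeff}), so
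\[
\sup_{d\ge2}d_2(F,Z)\asymp_\sigma n^{-1/2}(\log n)^{-k-1}.
\]
The ReLU is the case $k=1$, and the step function is the case $k=0$.
\end{example}

We deduce Theorem \ref{thm:exact} from Theorem \ref{thm:general} and the next two estimates, which assume no particular decay of the coefficients.

\begin{theorem}\label{thm:upper}
Let $\sigma$ have polynomial growth with exponent $\kappa$. For all integers $n\ge2$, $d\ge3$ and $Q\ge0$, with $N=\binom{Q+d}d$,
\begin{align}
d_2(F,Z)&\le C\,\frac{T_{\ts}(Q)}{\sqrt{nd}}+C_\sigma(\log n)^{\kappa+3/2}\,\frac{\sqrt{Nd}}n,\label{eq:upper}\\
\dop(F,Z)&\le T_\sigma(Q)+\|\sigma\|_4^2\sqrt{N/n}.\label{eq:upperop}
\end{align}
For $d=2$ the same bounds hold with $C_\sigma(\log n)^{\kappa/2}T_\sigma(Q)^{1/2}$ in place of $T_{\ts}(Q)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\sigma$ have polynomial growth and $\|\sigma\|_2\le1$. Let $Q\ge8$ be an integer with $B_\sigma(Q)>0$, and suppose that $d\ge16Q$ and $nd\le(d/Q)^{Q/16}$. Then
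\begin{equation}\label{eq:lower}
\min\big\{\sqrt{nd}\;d_2(F,Z),\ \dop(F,Z)\big\}\ge c\,\frac{B_\sigma(Q)^3}{T_{\ts}(Q/2)^2}-C\Big(\frac Qd\Big)^{Q/16}.
\end{equation}
\end{theorem}

These estimates apply to smooth activations as well.

\begin{corollary}\label{cor:smooth}
Let $\sigma$ have polynomial growth.
\begin{itemize}
\item[(i)] Suppose that $T_{\ts}(Q)\le e^{-c_\sigma Q^\beta}$ and $B_\sigma(Q)\ge e^{-C_\sigma Q^\beta}$ for some $\beta\in(0,1]$ and all large $Q$. Then, for large $n$,
\[
-\log\Big(\sqrt n\,\sup_{d\ge2}d_2(F,Z)\Big)\asymp_\sigma(\log n)^{\beta/(1+\beta)} .
\]
\item[(ii)] Suppose that $\sigma$ is not almost everywhere equal to a polynomial, and let $a>0$. For all large $d$ and all $n$ with $n^a\le d$, the distance $d_2(F,Z)$ has exact order $(nd)^{-1/2}$, with constants depending only on $\sigma$ and $a$.
\end{itemize}
\end{corollary}

\begin{example}[tanh, logistic, erf, polynomials]
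By Appendix \ref{app:coeff}, part (i) applies with $\beta=\frac12$ to the hyperbolic tangent and the logistic function, and with $\beta=1$ to the error function. For a polynomial of degree $p$, use Theorem \ref{thm:general} when $d\ge n^{1/(p+2)}$ and Theorem \ref{thm:upper} with $Q=p$ otherwise. This gives $\sup_dd_2(F,Z)\le n^{-\frac12-\frac1{2p+4}+o(1)}$.
\end{example}

\subsection{Discussion}

Given the inner weights, $F$ is Gaussian, and each neuron contributes an operator of rank one to its covariance. The fluctuations of these operators produce the rate $n^{-1/2}$. If we integrate by parts in the direction of $W_j$ instead, each neuron contributes an operator of comparable trace with $d-1$ equal nonzero eigenvalues. Its Hilbert--Schmidt norm is smaller by a factor of order $\sqrt d$, which explains Theorem \ref{thm:general}. Running the heat flow at a speed adapted to each neuron removes the need for derivatives of $\sigma$.

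In low dimension the gain has another source. The frequencies up to $Q$ span a space of small dimension. Up to logarithms and a power of this dimension, they can be replaced by an independent Gaussian field at cost $1/n$, so only the tail of $\sigma$ contributes at order $n^{-1/2}$. The two gains balance when $d$ is of order $\log n$.

For the lower bound we need a function which recognizes that the high frequencies of $F$ are a sum of $n$ localized bumps. A support function does this, and we approximate it by a smooth function whose Hessian has Hilbert--Schmidt norm $O(\sqrt{nd})$. The approximation uses a hierarchy of penalties, so that no logarithm is lost.

We do not determine the exact order at an individual dimension $d<D_\sigma\log n$, the constants in the exponent in Corollary \ref{cor:smooth}(i), or the optimal exponent for polynomial activations.

\section{A comparison with the existing literature}\label{sec:comparison}

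The main theorem of \cite{CMSV} states that, for $Q\le\log_3\sqrt n$,
\[
d_2(F,Z)\le C\,\frac{\|\sigma\|_2}{n^{1/4}}\Big(\sum_{q=0}^Qq\,3^qJ_q^2(\sigma)\Big)^{1/2}+\frac32\,T_\sigma(Q)^{1/2}.
\]
In \eqref{eq:hermite} both terms are essentially squared and then divided by $\sqrt d$, and $Q$ is unrestricted.

The $d_2$ bound of \cite{FHMNP} is stated for deep networks in Sobolev spaces, with constants that may depend on the input dimension. Applied to our model, their argument gives $d_2(F,Z)\le\|\sigma\|_4^2/(2\sqrt n)$; see \eqref{eq:conditional}. We take this as the benchmark in Table \ref{table}. Another approach to $d_2$ bounds for shallow networks, through second-order Poincar\'e inequalities, is developed in \cite{VZ}. The Wasserstein bounds of \cite{Eldan,Klukowski,BGRS,FHMNP,WAG} concern stronger metrics and are not implied by ours. Since $\dop$ is dominated by the $1$-Wasserstein distance on $K$, \eqref{eq:joint} shows that for our ReLU network no Wasserstein rate can be uniform in $d$.

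\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\resizebox{\columnwidth}{!}{%
\begin{tabular}{lllll}
 & \cite{CMSV} & Method of \cite{FHMNP} & This paper & Optimal up to\\ \hline
condition \eqref{eq:hyp} & $(\log n)^{\frac12-\alpha}$ & $n^{-\frac12}$ & $n^{-\frac12}(\log n)^{\frac12-2\alpha}$ & a constant factor\\ \hline
ReLU & $(\log n)^{-\frac34}$ & $n^{-\frac12}$ & $n^{-\frac12}(\log n)^{-2}$ & a constant factor\\ \hline
$\tanh$ / logistic & $e^{-c\sqrt{\log n}}$ & $n^{-\frac12}$ & $n^{-\frac12}e^{-c(\log n)^{1/3}}$ & the value of $c$\\ \hline
$\operatorname{erf}$ & $n^{-\frac12}$ & $n^{-\frac12}$ & $n^{-\frac12}e^{-c\sqrt{\log n}}$ & the value of $c$\\ \hline
polynomial, degree $p$ & $n^{-\frac12}$ & $n^{-\frac12}$ & $n^{-\frac12-\frac1{2p+4}+o(1)}$ & not claimed\\ \hline
\end{tabular}}
\caption{Upper bounds on $\sup_dd_2(F,Z)$, up to constants depending on $\sigma$.}
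\label{table}
\end{table}

Several ingredients of our proofs come from earlier work. Integration by parts on the sphere was used by Klukowski \cite{Klukowski} to construct Stein kernels for polynomial networks, and a factor $1/(d-1)$ already appears in his formula for their squared Hilbert--Schmidt norms; see also \cite{Mikulincer} for Stein kernels of random tensors. Truncation at a polynomial degree is used in \cite{Eldan,Klukowski,CMSV}, and conditional Gaussian interpolation in \cite{FHMNP}. Lemma \ref{lem:influence} relies on Rudelson's inequality \cite{Rudelson} and on the invariance of the Gaussian law under the zero-bias transformation \cite{GR}. Smoothing a support function by a strongly convex penalty is a standard device \cite{Nesterov}; Lemma \ref{lem:smoothing} is a multilevel version of it, designed for the Hilbert--Schmidt norm.

\section{Proof of the main results}\label{sec:proofs}

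Theorems \ref{thm:general}, \ref{thm:upper} and \ref{thm:lower} are proved in Sections \ref{sec:pfgeneral}, \ref{sec:pfupper} and \ref{sec:pflower}. Each proof rests on a proposition established in the subsection after it. Theorem \ref{thm:exact} and Corollary \ref{cor:smooth} follow in Section \ref{sec:pfexact}.

Let $\Pi_\ell$ be the projection of $K$ onto the spherical harmonics of degree $\ell$, let $N_\ell$ be its rank, and let $e_\ell(\theta)$ be the zonal harmonic of unit norm with pole $\theta$; see Appendix \ref{app:harmonics}. A \emph{zonal feature} is a random element
\[
\phi=\sum_{\ell\ge0}a_\ell\,e_\ell(\Theta),\qquad\E\|\phi\|^2<\infty,
\]
where $\Theta$ is uniform on $\Sd$ and independent of the random sequence $(a_\ell)$. The neuron $x\mapsto\sigma(Wx)$ is an example, with $\Theta=W/|W|$ and $a_\ell$ a function of $|W|$. Given independent copies $\phi_j$ of $\phi$, independent of the $V_j$, put
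\begin{gather*}
F[\phi]=\frac1{\sqrt n}\sum_{j=1}^nV_j\phi_j,\qquad S_n[\phi]=\frac1n\sum_{j=1}^n\phi_j\otimes\phi_j,\\
S[\phi]=\E[\phi\otimes\phi]=\sum_{\ell\ge0}\frac{\E a_\ell^2}{N_\ell}\,\Pi_\ell .
\end{gather*}
Let $Z[\phi]$ be centred Gaussian with covariance $S[\phi]$, independent of everything else. For two features $\phi,\phi'$ on the same probability space, the natural couplings give
\begin{equation}\label{eq:continuity}
d_2(F[\phi],F[\phi'])+d_2(Z[\phi],Z[\phi'])\le2\big(\E\|\phi-\phi'\|^2\big)^{1/2}.
\end{equation}
In proving upper bounds we may therefore assume that only finitely many degrees occur in $\phi$. By mollification we may then also assume that the test function $h$ is smooth, with bounded derivatives of every positive order.

We shall use the symmetrization inequality: for independent, identically distributed, integrable elements $\xi_j$ of a Hilbert space,
\begin{equation}\label{eq:sym}
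\E\Big\|\sum_j(\xi_j-\E\xi_j)\Big\|\le2\,\E\Big(\sum_j\|\xi_j\|^2\Big)^{1/2}.
\end{equation}
If $0\le y_j\le y_j'+y_j''$, with identically distributed nonnegative pairs $(y_j',y_j'')$, we also have
\begin{equation}\label{eq:split}
\frac1n\,\E\Big(\sum_{j=1}^ny_j^2\Big)^{1/2}\le\frac{(\E(y_1')^2)^{1/2}}{\sqrt n}+\E y_1''.
\end{equation}

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:pfgeneral}

Let $\phi=\sigma(W\cdot)$ and write $\phi=a_0+\phi^\circ$, where $a_0=\int\sigma(Wx)\,dx$ is the constant component. The field $Z$ is distributed as the sum of independent copies of $Z[a_0]$ and $Z[\phi^\circ]$. Hence
\[
d_2(F,Z)\le d_2\big(F,F[a_0]+Z[\phi^\circ]\big)+d_2\big(F[a_0],Z[a_0]\big).
\]

For the first term, note that $\|\phi^\circ\|^2\le2\|\sigma_1(W\cdot)\|^2+2\|\sigma_2(W\cdot)\|^2$, and that $\E\|f(W\cdot)\|^p\le\|f\|_p^p$ for $p\ge2$ by Jensen's inequality. Proposition \ref{prop:flow} below and \eqref{eq:split} then bound this term by the right side of \eqref{eq:general}.

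By \eqref{eq:conditional}, the second term is at most $\frac12\E|\frac1n\sum_j(a_{0,j}^2-\E a_0^2)|$. Define the linear map $Uf=\int f(Wx)\,dx-J_0(f)$. Then
\[
\E(Uf)^2=\sum_{q\ge1}J_q^2(f)\iint\langle x,y\rangle^q\,dx\,dy\le\frac{\|f\|_2^2}d,
\]
and $|Uf|\le2\|f\|_\infty$. The Riesz--Thorin theorem gives $(\E(Uf)^4)^{1/2}\le2\|f\|_4^2/\sqrt d$. Now expand
\[
a_0^2=J_0^2(\sigma)+2J_0(\sigma)\,U\sigma+(U\sigma)^2 .
\]
The constant does not contribute, and the linear term contributes at most $\|\sigma\|_2^2/\sqrt{nd}$. Since $(U\sigma)^2\le2(U\sigma_1)^2+2(U\sigma_2)^2$, \eqref{eq:sym} and \eqref{eq:split} show that the last term contributes at most $C(\|\sigma_1\|_4^2/\sqrt{nd}+\|\sigma_2\|_2^2/d)$. As $\|\sigma\|_2^2\le2\|\sigma_1\|_4^2+2\|\sigma_2\|_2^2$, this proves \eqref{eq:general}.

To obtain \eqref{eq:hermite}, take for $\sigma_1$ the Hermite expansion of $\sigma$ up to degree $Q$. Nelson's hypercontractive inequality \cite[Section 2.8]{NP} gives $\|\sigma_1\|_4^2\le\sum_{q\le Q}3^qJ_q^2(\sigma)$. \qed

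\subsection{Bounding the non-constant component}

\begin{proposition}\label{prop:flow}
For every zonal feature $\phi$, with $\phi^\circ=\phi-a_0$,
\[
d_2\big(F[\phi],F[a_0]+Z[\phi^\circ]\big)\le\frac1{n\sqrt{d-1}}\,\E\Big(\sum_{j=1}^nV_j^4\|\phi_j^\circ\|^4\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Let $\omega_\ell=\ell(\ell+d-2)$. For $s\in[0,1)$ define the random time $t(s)\ge0$ by
\[
\sum_{\ell\ge1}a_\ell^2e^{-2\omega_\ell t(s)}=(1-s)\|\phi^\circ\|^2,
\]
with $t(s)=0$ if $\phi^\circ=0$. It is a function of $(a_\ell)$ only, and
\begin{equation}\label{eq:clock}
2t'(s)\sum_{\ell\ge1}\omega_\ell a_\ell^2e^{-2\omega_\ell t(s)}=\|\phi^\circ\|^2 .
\end{equation}
In particular $0\le t'(s)\le1/(2(d-1)(1-s))$. As only finitely many degrees occur, this justifies the differentiations under the expectation below. Set
\[
\phi^s=\sum_{\ell\ge0}a_\ell e^{-\omega_\ell t(s)}e_\ell(\Theta),\qquad
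\Gamma^s=t'(s)\sum_{k=1}^{d-1}\partial_k\phi^s\otimes\partial_k\phi^s,
\]
where the $\partial_k$ differentiate in $\Theta$ along an orthonormal tangent frame. By \eqref{eq:frame}, the vectors $\partial_k\phi^s$ are orthogonal and of equal length. By \eqref{eq:frame} and \eqref{eq:clock}, $\tr\Gamma^s=\frac12\|\phi^\circ\|^2$. Therefore
\begin{equation}\label{eq:gamma}
\|\Gamma^s\|_\HS=\frac{\|\phi^\circ\|^2}{2\sqrt{d-1}} .
\end{equation}

Let $Z_s$ be an independent centred Gaussian element with covariance $S[\phi]-S[\phi^s]\ge0$, and put $Y_s=F[\phi^s]+Z_s$. Then $Y_0=F[\phi]$, and $Y_s$ converges to $F[a_0]+Z[\phi^\circ]$ in $2$-Wasserstein distance as $s\to1$. We have $\partial_s\phi^s=t'(s)\Delta_\Theta\phi^s$, so integration by parts on the sphere gives $\frac d{ds}S[\phi^s]=-2\E\Gamma^s$. Using \eqref{eq:heat}, and then integrating by parts in each $\Theta_j$, we get
\begin{align*}
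\frac d{ds}\E h(Y_s)
&=\frac1{\sqrt n}\sum_j\E\big[V_jt_j'(s)\langle Dh(Y_s),\Delta_{\Theta_j}\phi_j^s\rangle\big]+\E\langle D^2h(Y_s),\E\Gamma^s\rangle_\HS\\
&=-\E\Big\langle D^2h(Y_s),\frac1n\sum_j\big(V_j^2\Gamma_j^s-\E\Gamma^s\big)\Big\rangle_\HS .
\end{align*}
Apply \eqref{eq:sym} and \eqref{eq:gamma}, and integrate over $s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}

Write $\Pi=\sum_{\ell\le Q}\Pi_\ell$ and $\Pi^\perp=I-\Pi$; the rank of $\Pi$ is at most $N$. Let $\phi=\sigma(W\cdot)$, $p=2+2\log n$ and $b=e\|\sigma\|_p\le C_\sigma(\log n)^{\kappa/2}$. Then $\phi'=\phi\mathbf 1_{\{\|\phi\|\le b\}}$ is a zonal feature, and
\[
\E\|\phi-\phi'\|^2\le b^{2-p}\|\sigma\|_p^p\le b^2/n^2 .
\]
By \eqref{eq:continuity}, replacing $\phi$ with $\phi'$ costs at most $2b/n$. For $d\ge3$, Lemma \ref{lem:tail} gives $(\E\|\Pi^\perp\phi'\|^4)^{1/2}\lesssim T_{\ts}(Q)$. For $d=2$ the same quantity is at most $b(\E\|\Pi^\perp\phi\|^2)^{1/2}\le b\,T_\sigma(Q)^{1/2}$. Proposition \ref{prop:low}, applied to $\phi'$, now yields \eqref{eq:upper} and its version for $d=2$.

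For \eqref{eq:upperop}, let $\Xi=S_n[\phi]-S[\phi]$. We have $\E\|\Pi^\perp\Xi\Pi^\perp\|_{\tr}\le2\E\|\Pi^\perp\phi\|^2\le2T_\sigma(Q)$. The operator $\Xi-\Pi^\perp\Xi\Pi^\perp$ has rank at most $2N$, so its trace norm is at most $\sqrt{2N}\|\Xi\|_\HS$. Since $\E\|\Xi\|_\HS\le\|\sigma\|_4^2/\sqrt n$, the claim follows from \eqref{eq:conditional}. \qed

\subsection{Bounding the low frequencies}

\begin{proposition}\label{prop:low}
Let $n\ge2$, and let $\phi$ be a zonal feature with $\|\phi\|\le b$ almost surely. With $\tau=(\E\|\Pi^\perp\phi\|^4)^{1/2}$,
\[
d_2(F[\phi],Z[\phi])\lesssim\frac\tau{\sqrt{nd}}+b^2(\log n)^{3/2}\frac{\sqrt{Nd}}n .
\]
\end{proposition}

\begin{proof}
We drop $[\phi]$ from the notation and work in the finite-dimensional range of $S$. We use a basis of spherical harmonics, in which $\Pi$ is diagonal and $S$ is diagonal with entries $\lambda_i>0$. Put $\delta=d^{-1/2}$, $\Xi=S_n-S$ and
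\[
M_t=(1-t)\Pi+(1-\delta t)\Pi^\perp,\qquad Y_t=M_tF+(I-M_t^2)^{1/2}Z,\qquad0\le t\le1 .
\]
Then $Y_0=F$. Replacing $M_1F=F[M_1\phi]$ with $Z[M_1\phi]$ in $Y_1$ produces a copy of $Z$. The feature $M_1\phi=(1-\delta)\Pi^\perp\phi$ has no constant component, so Proposition \ref{prop:flow} gives $d_2(Y_1,Z)\lesssim\tau/\sqrt{nd}$.

It remains to compare $Y_0$ with $Y_1$. Given the $\phi_j$, the vector $Y_t$ is Gaussian with covariance $S+M_t\Xi M_t$. By \eqref{eq:heat} and the symmetry of the Hessian,
\begin{align*}
-\frac d{dt}\E h(Y_t)&=\E\langle D^2h(Y_t),(\Pi+\delta\Pi^\perp)\Xi M_t\rangle_\HS\\
&=\mathcal I(t)+\delta(1-\delta t)\,\E\langle D^2h(Y_t),\Pi^\perp\Xi\Pi^\perp\rangle_\HS,
\end{align*}
where
\[
\mathcal I(t)=\E\langle D^2h(Y_t),\Pi\,\Xi\widehat M_t\rangle_\HS,\qquad\widehat M_t=M_t+\delta(1-t)\Pi^\perp .
\]
The term containing $\Pi^\perp\Xi\Pi^\perp$ is at most $\delta\tau/\sqrt n=\tau/\sqrt{nd}$ in absolute value. Since $\|\widehat M_t\|_\op\le2$, we have $|\mathcal I(t)|\le2b^2/\sqrt n$. We claim that also
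\begin{equation}\label{eq:claim}
|\mathcal I(t)|\lesssim\frac{b^2\sqrt{N\log n}}{n\,\delta t} .
\end{equation}
The proposition follows by integrating the first bound over $(0,n^{-1/2})$ and \eqref{eq:claim} over $(n^{-1/2},1)$.

Fix $t>0$ and let $u(x)=\E h(x+(I-M_t^2)^{1/2}Z)$. The Gaussian vector here has independent coordinates $\sqrt{s_i}\,G_i$, with $G_i$ standard and $s_i\ge\delta t\lambda_i$. For a smooth function $g$ of this vector, bounded with its derivatives, Gaussian integration by parts and Bessel's inequality give
\begin{align*}
\sum_is_i(\E\partial_ig)^2&=\sum_i(\E[G_ig])^2\le\E g^2,\\
\sum_{i,k}s_is_k(\E\partial_{ik}g)^2&=\sum_{i,k}\big(\E[(G_iG_k-\mathbf 1_{\{i=k\}})g]\big)^2\le2\E g^2 .
\end{align*}
Apply this to $g=\partial_{jl}h(x+\cdot)$ and sum over $j,l$. At every point we obtain
\[
\sum_{i,j,l}\lambda_i(\partial_{ijl}u)^2\le\frac1{\delta t},\qquad
\sum_{i,j,k,l}\lambda_i\lambda_k(\partial_{ijkl}u)^2\le\frac2{(\delta t)^2}.
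\]
Since $M_t$ is a diagonal contraction, the functions $f_{ij}(x)=\sqrt{\lambda_i}\,(\partial_{ij}u)(M_tx)$ satisfy the hypothesis of Lemma \ref{lem:influence} with $L^2=3/(\delta t)^2$.

By exchangeability, $\mathcal I(t)=\sum_{i,j}\E[R_{ij}f_{ij}(F)]$, where $R=S^{-1/2}\Pi(\phi_1\otimes\phi_1-S)\widehat M_t$. The matrix $R$ is a centred function of $\phi_1$, and
\[
\E\|R\|_\HS^2\le4b^2\,\E\|S^{-1/2}\Pi\phi\|^2\le4b^2N .
\]
By the Cauchy--Schwarz inequality, $\mathcal I(t)^2\le4b^2N\sum_{i,j}\Var(\E[f_{ij}(F)\mid\phi_1])$. Lemma \ref{lem:influence} now gives \eqref{eq:claim}.
\end{proof}

We turn to the two lemmas used above. The first measures the influence of a single feature on a smooth function of the network.

\begin{lemma}\label{lem:influence}
Let $n\ge2$, let $\phi$ be a random vector in a Euclidean space with $\|\phi\|\le b$, and write $F=F[\phi]$, $S=S[\phi]$. If finitely many smooth functions $f_a$, with bounded first and second derivatives, satisfy
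\[
\sum_a\big(\|Df_a\|^2+\|S^{1/2}D^2f_a\|_\HS^2\big)\le L^2
\]
everywhere, then $\sum_a\Var(\E[f_a(F)\mid\phi_1])\lesssim L^2b^2n^{-2}\log n$.
\end{lemma}

\begin{proof}
Let $\eta=b^2n^{-1}\log n$, $y_j=(S+\eta I)^{-1/2}\phi_j$ and $\Lambda=\|\frac1n\sum_jy_j\otimes y_j\|_\op$. Rudelson's inequality \cite{Rudelson} states that, for fixed vectors $y_1,\dots,y_n$ and independent uniform signs $\varepsilon_j$,
\[
\E_\varepsilon\Big\|\sum_j\varepsilon_j\,y_j\otimes y_j\Big\|_\op\lesssim\sqrt{\log n}\,\max_j\|y_j\|\,\Big\|\sum_jy_j\otimes y_j\Big\|_\op^{1/2}.
\]
(The ambient dimension plays no role, since the vectors span at most $n$ dimensions.) Here $\|y_j\|^2\le n/\log n$ and $\E[y_j\otimes y_j]\le I$. Symmetrization gives $\E\Lambda\le1+C(\E\Lambda)^{1/2}$, so $\E\Lambda\lesssim1$.

Write $\phi_j=\phi_j'+\phi_j''$, where $\phi_j'$ is the component in the eigenspaces of $S$ with eigenvalue larger than $\eta$. From $S_n[\phi]\le\Lambda(S+\eta I)$ we get
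\begin{equation}\label{eq:order}
\frac1n\sum_j\phi_j'\otimes\phi_j'\le2\Lambda S,\qquad\frac1n\sum_j\phi_j''\otimes\phi_j''\le2\Lambda\eta I .
\end{equation}
Let $F^{(v)}$ denote $F$ with $V_1$ replaced by $v$, and let $f$ be one of the $f_a$. Then $f(F)-f(F^{(0)})=R'+R''$, where
\[
R'=\frac{V_1}{\sqrt n}\int_0^1\langle Df(F^{(sV_1)}),\phi_1'\rangle\,ds
\]
and $R''$ is the same expression with $\phi_1''$. Since $F^{(0)}$ is independent of $\phi_1$,
\[
\Var(\E[f(F)\mid\phi_1])\le2\E\big(\E[R'\mid\phi_1]\big)^2+2\E(R'')^2 .
\]
For bounded continuous $g\ge0$ we have
\begin{equation}\label{eq:zerobias}
\int_0^1\E[G^2g(sG)]\,ds=\E g(G),\qquad s\,\E g(sG)\le\E g(G)\quad(0<s\le1).
\end{equation}
The first relation is Gaussian integration by parts applied to a primitive of $g$. The second holds because $\gamma(v/s)\le\gamma(v)$.

Jensen's inequality, the first relation in \eqref{eq:zerobias}, exchangeability and \eqref{eq:order} give
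\[
\E(R'')^2\le\frac1n\E\langle Df(F),\phi_1''\rangle^2=\frac1{n^2}\E\sum_j\langle Df(F),\phi_j''\rangle^2\le\frac{2\eta}n\,\E\big[\Lambda\|Df(F)\|^2\big].
\]
For $R'$ we integrate by parts in $V_1$ and use the second relation in \eqref{eq:zerobias}:
\[
\big|\E[R'\mid\phi_1]\big|=\frac1n\Big|\int_0^1s\,\E\big[\langle D^2f(F^{(sV_1)})\phi_1',\phi_1\rangle\mid\phi_1\big]ds\Big|\le\frac bn\,\E\big[\|D^2f(F)\phi_1'\|\mid\phi_1\big].
\]
By exchangeability and \eqref{eq:order} again,
\[
\E\big(\E[R'\mid\phi_1]\big)^2\le\frac{2b^2}{n^2}\,\E\big[\Lambda\|S^{1/2}D^2f(F)\|_\HS^2\big].
\]
Sum over $a$ and use $\E\Lambda\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:tail}
For $\phi=\sigma(W\cdot)$ we have $\E\|\Pi^\perp\phi\|^2\le T_\sigma(Q)\le\sqrt2\,T_{\ts}(Q)$. If $d\ge3$, then also $(\E\|\Pi^\perp\phi\|^4)^{1/2}\lesssim T_{\ts}(Q)$.
\end{lemma}

\begin{proof}
Let $f=(\sigma-P)^2$, where $P$ is a polynomial of degree at most $Q$. Since $\Pi^\perp$ annihilates $P(W\cdot)$, we have $\|\Pi^\perp\phi\|^2\le\int f(Wx)\,dx$. The minima over $P$ of $\E f(G)$ and $\E f(\sqrt2G)$ are $T_\sigma(Q)$ and $T_{\ts}(Q)$, and $\E f(G)\le\sqrt2\,\E f(\sqrt2G)$. This proves the first assertion.

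Given $|W|=r$, a coordinate of $W$ has density $p_r(t)=c_dr^{-1}(1-t^2/r^2)^{(d-3)/2}$ on $(-r,r)$, with $c_d\lesssim\sqrt d$. Moreover $\int f(Wx)\,dx=\int f(t)p_{|W|}(t)\,dt$. For $d\ge3$ we have $p_r\le c_d/r$, so Bayes' formula gives
\[
\E\,p_{|W|}(t)^2\le c_d\,\E\frac{p_{|W|}(t)}{|W|}=c_d\,\gamma(t)\,\E(t^2+\chi_{d-1}^2)^{-1/2}\lesssim\gamma(t).
\]
By Minkowski's integral inequality,
\[
(\E\|\Pi^\perp\phi\|^4)^{1/2}\lesssim\int f(t)\gamma(t)^{1/2}\,dt\lesssim\E f(\sqrt2G).
\]
Minimize over $P$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

The hypotheses of Theorem \ref{thm:lower} are in force in this subsection and the next. Let $\phi=\sigma(W\cdot)$ and
\[
\mathcal L=\{\ell:Q/2<\ell\le2Q\},\quad\Pi_{\mathcal L}=\sum_{\ell\in\mathcal L}\Pi_\ell,\quad\psi=\Pi_{\mathcal L}\phi,\quad\mu=\E|G|\;\E\|\psi\|\le1 .
\]
Put $m=\lfloor Q/8\rfloor\ge Q/16$, so that $\ell\ge4m$ for all $\ell\in\mathcal L$.

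We first bound $\mu$ from below. Computing the covariance of $\phi$ in two ways gives $\sum_\ell\E a_\ell^2\,P_\ell(t)=\sum_qJ_q^2(\sigma)t^q$. By \eqref{eq:recurrence}, $t^q=\E P_{\ell_q}(t)$, where $(\ell_q)$ is the nearest-neighbour Markov chain started at $0$ which steps down from $\ell$ with probability $\pi_\ell\le\ell/d$. Thus
\[
\E a_\ell^2=\sum_qJ_q^2(\sigma)\,\Prob(\ell_q=\ell).
\]
Let $Q\le q\le2Q$. Each of the first $q$ steps goes down with probability at most $2Q/d\le\frac18$. By Markov's inequality, fewer than $q/4$ of them go down with probability at least $\frac12$, and in that case $\ell_q\in\mathcal L$. Hence $\E\|\psi\|^2\ge\frac12B_\sigma(Q)$. H\"older's inequality and Lemma \ref{lem:tail}, at degree $\lfloor Q/2\rfloor$, now yield
\begin{equation}\label{eq:mu}
\mu^2\ge\frac2\pi\,\frac{(\E\|\psi\|^2)^3}{\E\|\psi\|^4}\ge c\,\frac{B_\sigma(Q)^3}{T_{\ts}(Q/2)^2}.
\end{equation}

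Let $g$ be the function of Proposition \ref{prop:test} below. For $\ell\in\mathcal L$, \eqref{eq:laplace} and \eqref{eq:beta} give
\[
N_\ell^{-1}=\E P_\ell(\langle\theta,\Theta\rangle)^2\le(8m/d)^{4m}\le(Q/d)^{Q/4}.
\]
Since $\E\|\psi\|^2\le1$, it follows that $\|S[\psi]\|_\HS\le(Q/d)^{Q/8}$. As $g(0)=0$, \eqref{eq:heat} implies
\[
|\E g(Z[\psi])|\lesssim\sqrt{nd}\,(Q/d)^{Q/8}\le(Q/d)^{Q/16}.
\]
For $0<\varepsilon\le1$ put $h(x)=\sin(\varepsilon g(\Pi_{\mathcal L}x))$. We have $|\sin y-y|\le y^2$ and $|g(x)|\lesssim\mu\|x\|$, so
\[
\E h(F)-\E h(Z)\ge\varepsilon\big(c\mu^2-C(Q/d)^{Q/16}-C\varepsilon\mu^2\big).
\]
Moreover $|h|\le1$, $\|Dh\|\lesssim\varepsilon$, $\|D^2h\|_\op\lesssim\varepsilon$ and $\|D^2h\|_\HS\lesssim\varepsilon\sqrt{nd}$. For a small absolute constant $\varepsilon_0$, take $\varepsilon=\varepsilon_0$ in the case of $\dop$ and $\varepsilon=\varepsilon_0/\sqrt{nd}$ in the case of $d_2$. Together with \eqref{eq:mu}, this proves \eqref{eq:lower}. \qed

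\subsection{Constructing the test function}

\begin{proposition}\label{prop:test}
There is a smooth function $g$ on $\Pi_{\mathcal L}K$ such that $g(0)=0$, $\E g(F[\psi])\ge c\mu^2$ and, everywhere,
\[
\|Dg\|\lesssim\mu,\qquad\|D^2g\|_\op\lesssim1,\qquad\|D^2g\|_\HS\lesssim\sqrt{nd}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a family of bumps.} Let $\mathcal X$ be the product of $\Sd$ and the unit sphere of $\R^{\mathcal L}$. For $(\theta,z)\in\mathcal X$ consider the unit vector $v(\theta,z)=\sum_{\ell\in\mathcal L}z_\ell e_\ell(\theta)$. For $\ell\in\mathcal L$ we have $\omega_\ell/(d-1)\le4Q$. By \eqref{eq:frame}, $v$ is therefore $2\sqrt Q$-Lipschitz in $\theta$ and $1$-Lipschitz in $z$, for the geodesic distances.

Let $r=1/(16\sqrt Q)$, and partition $\Sd$ into finitely many cells of positive measure and diameter at most $r$. Take the uniform probability density on the cap of radius $r$ around $\theta$, average it over each cell, and call the result $f_\theta$. Note that $\E f_\Theta\equiv1$. Define $\bar f_z$ on the second sphere in the same way, with $\frac18$ in place of $r$. On the support of $f_\theta\otimes\bar f_z$ we have $\|v-v(\theta,z)\|\le\frac12$, and so
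\begin{equation}\label{eq:aligned}
\langle v,v(\theta,z)\rangle\ge\tfrac12 .
\end{equation}
A cap of radius $r$ in $\mathbb S^k$ has measure at least $(r/\pi)^k$. Also $|\mathcal L|\le d$, $Q\le16m$, $m\le d$ and $n\le(d/Q)^{Q/16}\le e^d$. Hence, for an absolute constant $C_1\ge1$,
\[
n\,f_\theta\otimes\bar f_z\le n\,(16\pi\sqrt Q)^{d-1}(8\pi)^d\le C_1^d\,m^{(d-2)/2}=:M .
\]
Let $\nu$ be $M$ times the uniform probability measure on $\mathcal X$. The function $\rho_{\theta,z}=M^{-1}f_\theta\otimes\bar f_z$ satisfies $0\le\rho_{\theta,z}\le1/n$ and $\int\rho_{\theta,z}\,d\nu=1$.

\emph{Step 2: a convex set.} For functions $\rho:\mathcal X\to[0,1]$ that are constant on products of cells, put
\[
|\rho|=\int\rho\,d\nu,\qquad A\rho=\int\rho\,v\,d\nu,
\]
\[
\mathcal E(\rho)=\iint k_m(\langle\theta,\theta'\rangle)\,\rho(\theta,z)\rho(\theta',z')\,d\nu\,d\nu,
\]
with $k_m$ as in \eqref{eq:laplace}. Let $\mathcal P$ be the set of those $\rho$ with $|\rho|\le n$ and $\mathcal E(\rho)\le4n$. The polynomial $k_m$ is even and has nonnegative coefficients, so the kernel of $\mathcal E$ is nonnegative and positive semidefinite. Thus $\mathcal P$ is compact and convex, and $0\le\rho'\le\rho\in\mathcal P$ implies $\rho'\in\mathcal P$.

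Suppose that $\rho\in\mathcal P$ and $\rho\le s^{2d}$, where $0<s\le1$. By \eqref{eq:addition} and \eqref{eq:laplace},
\[
|\langle v(\theta,z),v(\theta',z')\rangle|\le k_{2m}(\langle\theta,\theta'\rangle)\le k_m(\langle\theta,\theta'\rangle).
\]
In particular $\|A\rho\|^2\le4n$. For a better bound, insert the inequality
\[
X^{2m}\le e^{-1/s}X^m+\mathbf 1_{\{X>e^{-1/(sm)}\}},\qquad X\in[0,1],
\]
into the definition of $k_{2m}$. By \eqref{eq:beta},
\[
\|A\rho\|^2\le e^{-1/s}\mathcal E(\rho)+|\rho|\,s^{2d}M(sm)^{-(d-2)/2}\le4ne^{-1/s}+n(C_1s)^ds^{d/2}.
\]
We use this when $s\le1/C_1$, and the bound $4n$ otherwise. Since $d\ge24$, we conclude that
\begin{equation}\label{eq:spread}
\|A\rho\|\lesssim\sqrt n\,s^6 .
\end{equation}

\emph{Step 3: the support function at the network.} Let $\Phi(x)=\max_{\rho\in\mathcal P}\langle x,A\rho\rangle\ge0$. Write $V_j\psi_j=|V_j|\|\psi_j\|\,v(\Theta_j,z_j)$, where $z_j$ is a function of $V_j$ and the coefficients of $\psi_j$. Put $\rho^*=\sum_j\rho_{\Theta_j,z_j}$. Then $\rho^*\le1$ and $|\rho^*|=n$, and $\mathcal E(\rho^*)$ depends only on $\Theta_1,\dots,\Theta_n$. By $k_m\le1$, $\E f_\Theta\equiv1$ and \eqref{eq:beta},
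\[
\E\,\mathcal E(\rho^*)\le n+n^2(2m/d)^m\le n+n^2(Q/d)^{Q/16}\le2n .
\]
So the event $\mathcal G=\{\rho^*\in\mathcal P\}$ has probability at least $\frac12$, and it depends only on the $\Theta_j$. We have
\[
\E\Phi(F[\psi])\ge\frac1{\sqrt n}\sum_{j,j'}\E\big[\mathbf 1_{\mathcal G}\langle V_j\psi_j,A\rho_{\Theta_{j'},z_{j'}}\rangle\big].
\]
The terms with $j\ne j'$ vanish on averaging over $V_j$. By \eqref{eq:aligned} and the independence of $|V_j|\|\psi_j\|$ from $\mathcal G$, each diagonal term is at least $\mu/4$. Hence $\E\Phi(F[\psi])\ge\sqrt n\,\mu/4$.

\emph{Step 4: smoothing.} Apply Lemma \ref{lem:smoothing} with $p=2d$. The index set consists of the products of cells, and $v_i$ is the average of $v$ over the $i$th product. Hypothesis \eqref{eq:abstract} is \eqref{eq:spread}. Let $g_1$ be the resulting function, and set
\[
g(x)=\lambda^2\big(g_1(x/\lambda)-g_1(0)\big),\qquad\lambda=\varepsilon_1\mu/\sqrt n,\qquad0<\varepsilon_1\le1 .
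\]
The three bounds on the derivatives of $g$ follow from those on $g_1$. Since $\Phi$ is positively homogeneous,
\[
\E g(F[\psi])\ge\lambda\,\E\Phi(F[\psi])-Cn\lambda^2\ge\big(\varepsilon_1/4-C\varepsilon_1^2\big)\mu^2 .
\]
Choose for $\varepsilon_1$ a small absolute constant.
\end{proof}

The point of the remaining lemma is that its constants depend neither on the size of the index set nor on its total mass.

\begin{lemma}\label{lem:smoothing}
Let $\nu$ be a measure with positive weights on a finite set $\mathcal K$, and let $(v_i)_{i\in\mathcal K}$ be vectors of norm at most $1$ in a Euclidean space. Write $|\rho|=\int\rho\,d\nu$ and $A\rho=\int\rho(i)v_i\,d\nu(i)$. Let $\mathcal P\subset[0,1]^{\mathcal K}$ be nonempty, compact and convex, and such that $0\le\rho'\le\rho\in\mathcal P$ implies $\rho'\in\mathcal P$. Let $p\ge2$, and assume that every $\rho\in\mathcal P$ satisfies $|\rho|\le n$ and
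\begin{equation}\label{eq:abstract}
\|A\rho\|\le C_0\sqrt n\,s^6\qquad\text{whenever }\rho\le s^p,\ 0<s\le1 .
\end{equation}
Put $\Phi(x)=\max_{\rho\in\mathcal P}\langle x,A\rho\rangle$. Then there is a smooth function $g_1$ with
\[
|g_1-\Phi|\le Cn,\quad\|Dg_1\|\le C\sqrt n,\quad\|D^2g_1\|_\op\le2,\quad\|D^2g_1\|_\HS\le C\sqrt{np}
\]
everywhere. Here and in the proof, $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Let $\Psi(r)=r+r^{1+1/p}$. On $(0,1]$ we have $1\le\Psi'\le3$ and $\Psi''(r)\ge p^{-1}r^{1/p-1}$. Fix an integer $k_*\ge1$ with $n2^{k_*}\ge\nu(\mathcal K)$, and define
\[
g_0(x)=\max\sum_{k=0}^{k_*}\Big(\langle x,A\rho_k\rangle-\frac{16^k}2\|A\rho_k\|^2-4^{-k}\int\Psi(\rho_k)\,d\nu\Big),
\]
where the maximum is over $\rho_0,\dots,\rho_{k_*}\ge0$ with $\sum_k\rho_k\in\mathcal P$. By \eqref{eq:abstract} with $s=1$, we have $\|A\rho\|\le C_0\sqrt n$ on $\mathcal P$. Clearly $g_0\le\Phi$, and using only the level $k=0$ shows that $g_0\ge\Phi-Cn$.

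The objective is strongly concave, so the maximizer $(\rho_k(x))_k$ is unique and is a Lipschitz function of $x$. The function $g_0$ is convex, with Lipschitz gradient $Dg_0(x)=\sum_kA\rho_k(x)$, of norm at most $C_0\sqrt n$. It suffices to prove the two Hessian bounds for $g_0$ almost everywhere, since $g_1$ can then be obtained by mollification.

We first show that the maximizer satisfies
\begin{equation}\label{eq:mass}
\int\rho_k^{1-1/p}\,d\nu\le Cn2^k,\qquad0\le k\le k_* .
\end{equation}
For $k=k_*$ this follows from the choice of $k_*$. For $k<k_*$ and $0<s\le1$, let $\rho'=\rho_k\mathbf 1_{\{\rho_k\le s^p\}}$, and replace $(\rho_k,\rho_{k+1})$ by $(\rho_k-\rho',\rho_{k+1}+\rho')$. This preserves the constraint and the term linear in $x$. The penalties involving $\Psi$ decrease in total by at least $(4^{-k}-3\cdot4^{-k-1})|\rho'|=4^{-k-1}|\rho'|$. By \eqref{eq:abstract}, the quadratic penalties increase by at most
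\[
(16^k+16^{k+1})\,C_0\sqrt n\,\|A\rho'\|\le C16^kns^6 .
\]
Maximality forces $|\rho'|\le Cn(2^ks)^6$, and we also have $|\rho'|\le n$. Therefore
\begin{align*}
\int\rho_k^{1-1/p}\,d\nu&=|\rho_k|+\int_0^1\big|\rho_k\mathbf 1_{\{\rho_k\le s^p\}}\big|\,\frac{ds}{s^2}\\
&\le n+Cn\int_0^1\min\{1,(2^ks)^6\}\frac{ds}{s^2}\le Cn2^k .
\end{align*}

Next, let $(\rho_k)$ and $(\hat\rho_k)$ be the maximizers at two points $x$ and $\hat x$. Adding their first-order optimality conditions gives
\begin{multline*}
\sum_k\langle\hat x-x,A(\hat\rho_k-\rho_k)\rangle\ge\sum_k16^k\|A(\hat\rho_k-\rho_k)\|^2\\
+\sum_k4^{-k}\int\big(\Psi'(\hat\rho_k)-\Psi'(\rho_k)\big)(\hat\rho_k-\rho_k)\,d\nu .
\end{multline*}
By Rademacher's theorem the maximizer is differentiable at almost every $x$. Fix such an $x$, and let $\dot\rho_k$ be the derivative in a direction $u$. Since $\rho_k\ge0$ everywhere, $\dot\rho_k$ vanishes wherever $\rho_k=\rho_k(x)$ does. Take $\hat x=x+tu$, discard the nonnegative contribution of $\{\rho_k=0\}$, divide by $t^2$ and let $t\to0$. With $w_k=p4^k\rho_k^{1-1/p}$ we find
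\[
\langle u,D^2g_0(x)u\rangle=\sum_k\langle u,A\dot\rho_k\rangle\ge\sum_k\Big(16^k\|A\dot\rho_k\|^2+\int_{\{\rho_k>0\}}\frac{\dot\rho_k^2}{w_k}\,d\nu\Big).
\]
The left side is thus at most twice itself minus the right side. It follows that $0\le D^2g_0(x)\le\sum_k\Sigma_k$, where $\Sigma_k$ is the positive semidefinite matrix defined by
\[
\langle u,\Sigma_ku\rangle=\max_\xi\Big(2\langle u,A\xi\rangle-16^k\|A\xi\|^2-\int_{\{\rho_k>0\}}\frac{\xi^2}{w_k}\,d\nu\Big),
\]
the maximum being over real functions $\xi$ supported in $\{\rho_k>0\}$.

Dropping the last term gives $\|\Sigma_k\|_\op\le16^{-k}$. Dropping the middle term gives $\langle u,\Sigma_ku\rangle\le\int w_k(i)\langle u,v_i\rangle^2\,d\nu(i)$, whence $\tr\Sigma_k\le Cnp\,8^k$ by \eqref{eq:mass}. Consequently
\[
\|\Sigma_k\|_\HS^2\le\|\Sigma_k\|_\op\tr\Sigma_k\le Cnp\,2^{-k}.
\]
Both norms are monotone on positive semidefinite matrices, so summing over $k$ proves the Hessian bounds.
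\end{proof}

\subsection{Proof of Theorem \ref{thm:exact} and Corollary \ref{cor:smooth}}\label{sec:pfexact}

Dividing $\sigma$ by a constant $\lambda\ge1$ increases neither distance, because $h(\cdot/\lambda)$ is admissible whenever $h$ is. In the lower bounds we may therefore assume $\|\sigma\|_2\le1$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By \eqref{eq:hyp} and Lemma \ref{lem:tail}, both $T_\sigma(Q)$ and $T_{\ts}(Q)$ are at most $C_\sigma(Q+1)^{1-2\alpha}$ for all $Q\ge0$. For $d\ge e\log n$ write $x=d/\log n$ and $y=\log n/\log x$, and note that $1+y\le3\log n$.

\emph{Lower bounds.} Let $L\ge64$ be a constant to be chosen. Put $D_\sigma=36L^2$ and $Q=\lceil L(1+y)\rceil\le6L\log n$. If $x\ge D_\sigma$, then $d/Q\ge x/(6L)\ge\sqrt x\ge16$, and
\[
\frac Q{16}\log\frac dQ\ge2(1+y)\log x=2\log(nx)\ge\log(nd).
\]
Theorem \ref{thm:lower} applies, and the right side of \eqref{eq:lower} is at least $c_\sigma Q^{1-2\alpha}-C2^{-Q/4}$ once $L$ is large. Since $Q\ge L$, we can fix $L$, depending only on $\sigma$, so that the second term is at most half of the first. This proves the lower bounds in \eqref{eq:joint}. The choice $d=\lceil D_\sigma\log n\rceil$ gives the lower bound in \eqref{eq:sup}.

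\emph{Upper bounds in \eqref{eq:joint}.} If $y<8$, use Theorem \ref{thm:general} and the bound $\dop(F,Z)\le\|\sigma\|_2^2$, which follows from \eqref{eq:conditional}. If $y\ge8$, then $d\le n^{1/8}\log n$. Take $Q=\lfloor\varepsilon y\rfloor\le d$, with $0<\varepsilon<1$. Since $d=xy\log x$ and $\log x\ge1$,
\[
\log\binom{Q+d}d\le\varepsilon y\log\frac{2ed}{\varepsilon y}\le\varepsilon\Big(2+\log\frac{2e}\varepsilon\Big)\log n\le\frac14\log n
\]
for a suitable absolute $\varepsilon$. By Theorem \ref{thm:upper}, both $\sqrt{nd}\,d_2(F,Z)$ and $\dop(F,Z)$ are at most
\[
C_\sigma\big(y^{1-2\alpha}+n^{-1/4}(\log n)^{\kappa+5/2}\big)\le C_\sigma(1+y)^{1-2\alpha}.
\]

\emph{Upper bound in \eqref{eq:sup}.} For $d\ge(\log n)^{4\alpha-1}$ it follows from Theorem \ref{thm:general}. Suppose that $3\le d<(\log n)^{4\alpha-1}$, and let $\vartheta=(4\alpha-2)/(4\alpha-1)\in(0,1)$. For $Q\ge1$,
\[
\log\binom{Q+d}d\le Q\log\Big(1+\frac dQ\Big)+d\log\Big(1+\frac Qd\Big)\le\frac{Q^\vartheta d^{1-\vartheta}}{\vartheta(1-\vartheta)} .
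\]
Define $z>0$ by $z^\vartheta d^{1-\vartheta}=\frac14\vartheta(1-\vartheta)\log n$, and take $Q=\lfloor z\rfloor$. Then $N\le n^{1/4}$, so the second term in \eqref{eq:upper} is at most $C_\sigma n^{-7/8}$ times a power of $\log n$. The first is at most
\[
\frac{C_\sigma}{\sqrt n\,z^{2\alpha-1}d^{1/2}}=\frac{C_\sigma}{\sqrt n\,(z^\vartheta d^{1-\vartheta})^{2\alpha-1/2}}\le\frac{C_\sigma}{\sqrt n\,(\log n)^{2\alpha-1/2}} .
\]
Finally, for $d=2$, Theorem \ref{thm:upper} with $Q=\lfloor n^{1/4}\rfloor$ gives $d_2(F,Z)\le C_\sigma n^{-1/2-c_\sigma}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
(i) Let $n$ be large and $u=(\log n)^{\beta/(1+\beta)}$, so that $(u^{-1}\log n)^\beta=u$. For $d\ge e^u$, Theorem \ref{thm:general} gives $\sqrt n\,d_2(F,Z)\le C_\sigma e^{-u/2}$. For $d<e^u$ take $Q=\lfloor(8u)^{-1}\log n\rfloor$. Then $N\le(d+1)^Q\le n^{1/4}$, and Theorem \ref{thm:upper} gives $\sqrt n\,d_2(F,Z)\le e^{-c_\sigma u}$.

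For the lower bound take $d=\lceil e^u\rceil$ and $Q=\lceil64u^{-1}\log n\rceil$. Then $d/Q\ge e^{u/2}\ge16$ and $(d/Q)^{Q/16}\ge n^2\ge nd$. Theorem \ref{thm:lower} gives $\sqrt{nd}\,d_2(F,Z)\ge e^{-C_\sigma u}-Cn^{-2}$, which suffices.

(ii) Fix an integer $Q\ge32(1+1/a)$ with $B_\sigma(Q)>0$. For $d\ge Q^2$ and $n^a\le d$ we have $(d/Q)^{Q/16}\ge d^{1+1/a}\ge nd$. The right side of \eqref{eq:lower} tends to a positive limit as $d\to\infty$. The matching upper bound is in Theorem \ref{thm:general}.
\end{proof}

\appendix

\section{Appendix}\label{sec:appendix}

\subsection{Gaussian interpolation}

Let $Y_s$ be a centred Gaussian vector in a Euclidean space whose covariance $\Sigma_s$ is a $C^1$ function of $s$. For a $C^2$ function $h$ with bounded first and second derivatives, the classical interpolation formula reads
\begin{equation}\label{eq:heat}
\frac d{ds}\E h(x+Y_s)=\frac12\,\E\Big\langle D^2h(x+Y_s),\frac{d\Sigma_s}{ds}\Big\rangle_\HS .
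\end{equation}
Given the $\phi_j$, the element $F[\phi]$ is Gaussian with covariance $S_n[\phi]$. Linear interpolation of the covariances, and finite-dimensional approximation, therefore give
\begin{equation}\label{eq:conditional}
\begin{aligned}
d_2(F[\phi],Z[\phi])&\le\tfrac12\E\|S_n[\phi]-S[\phi]\|_\HS,\\
\dop(F[\phi],Z[\phi])&\le\tfrac12\E\|S_n[\phi]-S[\phi]\|_{\tr}.
\end{aligned}
\end{equation}
This is the argument of \cite{FHMNP}; see \cite[Proposition 2]{BBCP} for general Schatten norms.

\subsection{Spherical harmonics}\label{app:harmonics}

A reference for the classical formulas below is \cite[Chapters 2 and 3]{AH}. The range of $\sum_{\ell\le Q}\Pi_\ell$ consists of the restrictions to $\Sd$ of the polynomials of degree at most $Q$. Let $P_\ell$ be the Gegenbauer polynomial for $\Sd$, normalized by $P_\ell(1)=1$, and let $e_\ell(\theta)=\sqrt{N_\ell}\,P_\ell(\langle\theta,\cdot\rangle)$. The addition formula gives
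\begin{equation}\label{eq:addition}
\langle e_\ell(\theta),e_\ell(\theta')\rangle=P_\ell(\langle\theta,\theta'\rangle),\qquad
\E[e_\ell(\Theta)\otimes e_{\ell'}(\Theta)]=\mathbf 1_{\{\ell=\ell'\}}\frac{\Pi_\ell}{N_\ell}.
\end{equation}
With $\omega_\ell=\ell(\ell+d-2)$ we have $\Delta_\theta e_\ell=-\omega_\ell e_\ell$ and $P_\ell'(1)=\omega_\ell/(d-1)$. Differentiating the first identity in \eqref{eq:addition} at $\theta=\theta'$, along an orthonormal tangent frame, gives
\begin{equation}\label{eq:frame}
\langle\partial_ke_\ell(\theta),\partial_{k'}e_\ell(\theta)\rangle=\mathbf 1_{\{k=k'\}}\frac{\omega_\ell}{d-1}.
\end{equation}

Now let $d\ge3$. The three-term recurrence is
\begin{equation}\label{eq:recurrence}
tP_\ell(t)=(1-\pi_\ell)P_{\ell+1}(t)+\pi_\ell P_{\ell-1}(t),\qquad\pi_\ell=\frac\ell{2\ell+d-2}.
\end{equation}
Laplace's formula states that $P_\ell(t)=\E(t+i\zeta\sqrt{1-t^2})^\ell$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. Put $X(t)=\zeta^2+(1-\zeta^2)t^2\in[0,1]$. For integers $0\le j\le\ell/2$ we obtain
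\begin{equation}\label{eq:laplace}
|P_\ell(t)|\le k_j(t):=\E\,X(t)^j .
\end{equation}
If $\Theta$ is uniform and independent of $\zeta$, then $X=X(\langle\theta,\Theta\rangle)$ is distributed as the sum of the squares of two coordinates of $\Theta$. Its law is thus $\mathrm{Beta}(1,\frac{d-2}2)$, and for $0\le x\le1$, $j\ge1$,
\begin{equation}\label{eq:beta}
\Prob(X>x)=(1-x)^{(d-2)/2},\qquad\E X^j=\prod_{i=0}^{j-1}\frac{1+i}{d/2+i}\le\Big(\frac{2j}d\Big)^j .
\end{equation}

\subsection{The Hermite coefficients of the examples}\label{app:coeff}

Let $\sigma(t)=t^k\mathbf 1_{\{t>0\}}$ and $q>k$. Repeated integration by parts gives
\[
J_q(\sigma)=\frac{k!\,\gamma(0)\,H_{q-k-1}(0)}{\sqrt{q!}} .
\]
We have $H_{2j+1}(0)=0$ and $H_{2j}(0)^2/(2j)!=4^{-j}\binom{2j}j\sim(\pi j)^{-1/2}$. Hence $J_q^2(\sigma)\asymp_\sigma q^{-k-3/2}$ if $q-k$ is odd, and $J_q(\sigma)=0$ otherwise. Since $\ts=2^{k/2}\sigma$, condition \eqref{eq:hyp} holds with $2\alpha=k+\frac32$.

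The functions $\tanh$ and $\operatorname{erf}$ have the form $\sigma(t)=\int_0^\infty\sin(\xi t)\,w(\xi)\,d\xi$, with $w(\xi)=1/\sinh(\pi\xi/2)$ and $w(\xi)=2e^{-\xi^2/4}/(\pi\xi)$ respectively. Their even coefficients vanish. For odd $q$,
\[
|J_q(\sigma)|=\frac1{\sqrt{q!}}\int_0^\infty\xi^qe^{-\xi^2/2}w(\xi)\,d\xi\asymp_\sigma q^{-1/4}\,\E\,w(\chi_{q+1}),
\]
where $\chi_{q+1}$ has the chi distribution with $q+1$ degrees of freedom. By Laplace's method, $-\log|J_q(\sigma)|$ is of order $\sqrt q$ for $\tanh$ and of order $q$ for $\operatorname{erf}$. A dilation of $\sigma$ rescales $w$ and does not change these orders. This covers $\ts$, and also the logistic function $\frac12+\frac12\tanh(t/2)$.

\end{document}
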